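# THE NUMBER OF INCREMENTS NEEDED TO APPROXIMATE AN OPTIMAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many single-cell increments of effort, of freely chosen sizes, are needed to bring the mean cost of a search within a factor $R$ of the optimum. The setting is Stone's separable model with $J$ cells, diminishing returns, certain eventual detection, and finite optimal mean cost. In the worst case, the expected number of increments begun before detection is asymptotic to $J\nu(R)$ as $J\to\infty$, uniformly in $R>1$. The function $\nu$ is an explicit integral, and $\nu(1+\varepsilon)\sim(12\varepsilon)^{-1/2}$ as $\varepsilon\to0$. By comparison, Stone's bound for equal increments calls for about $J/\varepsilon$ of them. The lower bounds come from examples and hold for every choice of sizes and order, including random choices. As an application, we find the exact limit, as $J\to\infty$, of the worst-case loss caused by a setup time before each increment.

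## 1. INTRODUCTION

An optimal search plan usually works on many cells at once, whereas a searcher works on one cell at a time. Each new assignment takes an order and often a transit. It is therefore useful to know how few assignments suffice to come close to the optimum.

Optimal plans for a stationary target go back to Koopman [8]. Stone [15] approximated them by $\Delta$ plans, which repeatedly give a fixed increment $\Delta$ to the cell with the best marginal return. For $J$ cells he bounded the excess mean cost by $2(J+1)K\Delta$, where $K$ bounds the marginal costs, and by $(J+1)\Delta$ when cost equals effort. If the optimal mean cost is $\mu^*$, the latter bound certifies a relative error $\varepsilon$ when $\Delta=\varepsilon\mu^*/(J+1)$. On average the plan then uses about $(J+1)/\varepsilon$ increments. Stone's example shows that his bound has the right order for $\Delta$ plans, but it does not limit what other incremental plans can do. That limit is the subject of this paper.

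The closest other work concerns search with a charge for switching cells; see Gilbert [5], Kisi [7], Onaga [12], and Lössner and Wegener [9]. Those papers study the best plan for a given problem. Limited or costly preemption has also been studied in scheduling, against an optimum which knows the job lengths [2, 11]. We know of no earlier determination of the worst-case tradeoff obtained here.

We use the model of [15] with $2\le J<\infty$. Effort $z$ in cell $j$ costs $c_j(z)$ and detects the target with unconditional probability $e_j(z)$. We assume that

$$
\begin{aligned}
&\text{(a) } e_j(0)=c_j(0)=0,\ \ e_j' \text{ and } c_j' \text{ are continuous on }[0,\infty),\ \text{ and } \inf c_j'>0;\\
&\text{(b) } e_j'/c_j' \text{ is positive and strictly decreasing;}\\
&\text{(c) the numbers } p_j=e_j(\infty)\text{ sum to }1.
\end{aligned}\tag{1.1}
$$

Since our increments may have any size, nothing changes if effort in each cell is measured by its cost. **We therefore take $c_j(z)=z$ throughout**, so that each $e_j$ is strictly concave.

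Suppose an allocation has put $q(j,s)$ in cell $j$ when the total effort is $s$. Its failure probability and mean cost are

$$S(s)=1-\sum_j e_j(q(j,s)),\qquad \mu=\int_0^\infty S(s)\,ds.$$

By Theorem 2.1 of [15], there is an allocation $q^*$, continuous and nondecreasing in $s$, which minimizes $S(s)$ for every $s$. Its failure probability $S^*$ decreases continuously and strictly from 1 to 0, and each $q^*(j,s)$ tends to infinity. A *problem* is a system satisfying (1.1) whose optimal mean cost $\mu^*$ is finite.

A *plan* is a sequence of increments, each placing a positive finite amount of effort in one cell. Every cell must receive infinite total effort, since otherwise the target might never be detected. Let $s_n$ be the total effort in the first $n$ increments, with $s_0=0$. The expected number of increments begun before detection is

$$N=\sum_{n\ge0}S(s_n).$$

A *randomized plan* is a plan drawn at random before the search. Its $\mu$ and $N$ are averaged over the draw. For $R>1$, define

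$$N_J(R)=\sup_{\text{problems with $J$ cells}}\ \inf\{N:\text{plans with }\mu\le R\mu^*\}.$$

Define $\widetilde N_J(R)$ in the same way using randomized plans, so that $\widetilde N_J\le N_J$. Finally, let

$$\nu(R)=\frac12+\frac1{2\pi}\int_0^\infty\log\left(1+\frac{1-(\sin x/x)^2}{R-1}\right)\frac{dx}{x^2}.\tag{1.2}$$

Our main result, Theorem 4.4, has three parts. For all $J\ge2$ and $R>1$,

$$J\nu(R)-2\sqrt{\frac{JR\,\nu(R)}{R-1}}\ \le\ \widetilde N_J(R)\ \le\ J\nu(R)+\frac12.\tag{1.3}$$

As $J\to\infty$,

$$\frac{N_J(R)}{J\nu(R)}\to1\quad\text{and}\quad\frac{\widetilde N_J(R)}{J\nu(R)}\to1,\qquad\text{uniformly in }R>1.\tag{1.4}$$

For each fixed $J\ge2$, as $\varepsilon\to0$,

$$\frac{J-1-o(1)}{\sqrt{12\varepsilon}}\le\widetilde N_J(1+\varepsilon)\le\frac{J+o(1)}{\sqrt{12\varepsilon}}.\tag{1.5}$$

The values of $\nu$ at $R=2$, $1.1$, and $1.01$ are approximately $0.63$, $1.21$, and $3.17$. Thus, when there are many cells, an average of about 3.2 increments per cell always suffices for an error of one percent, and some problems require that many. The bound for $\Delta$ plans calls for about 100 per cell.

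Section 2 relates $\nu$ to the maximum of a random walk. Section 3 uses the distribution of this maximum to construct the plans. Section 4 gives the examples which prove the lower bounds, and Section 5 treats search with setup times.

## 2. THE FUNCTION ν

Fix $R>1$ and put $\rho=1/R$. Let $X$ be the difference of two independent uniform variables on $[0,1]$. Let $W_n$ be a random walk with $W_0=0$ and steps distributed as $X$. Take an independent $\tau$ with $\Pr\{\tau=n\}=(1-\rho)\rho^n$ for $n\ge0$, and define

$$M=\max_{0\le n\le\tau}W_n,\qquad H(\theta)=\Pr\{M\le\theta\},\qquad y=1-H.$$

Then $H(\theta)=0$ for $\theta<0$, and $0<y(\theta)\le\rho^\theta$ for $\theta\ge0$. Conditioning on the first step gives, with $X$ independent of $M$,

$$\Pr\{M+X>\theta\}=R\,y(\theta)\qquad\text{for }\theta\ge0.\tag{2.1}$$

We use two classical identities for walks with symmetric, continuous, integrable steps. They are due to Sparre Andersen and to Kac, respectively (see [4, Chapter XII] and [14]):

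$$\Pr\{\max_{k\le n}W_k=0\}=\binom{2n}{n}4^{-n},\qquad \mathbb E\max_{k\le n}W_k=\sum_{k=1}^n\frac{\mathbb EW_k^+}{k}.$$

Averaging the first over $\tau$ yields

$$H(0)^2=1-\rho.\tag{2.2}$$

**LEMMA 2.1:** We have $\nu(R)=\frac12+\mathbb EM$. Moreover, for $\varepsilon>0$ and $0<t\le1$,

$$\nu(1+\varepsilon)\le\frac12+\frac1{\sqrt{12\varepsilon}},\qquad \nu(1+t\varepsilon)\le\frac{\nu(1+\varepsilon)}t,\tag{2.3}$$

and $\sqrt{12\varepsilon}\,\nu(1+\varepsilon)\to1$ as $\varepsilon\to0$.

**PROOF:** Put $f(x)=(\sin x/x)^2=\mathbb E\cos(2xX)$. Since $|v|=\pi^{-1}\int_0^\infty(1-\cos 2xv)x^{-2}dx$, symmetry gives

$$\mathbb EW_k^+=\frac1{2\pi}\int_0^\infty(1-f(x)^k)\frac{dx}{x^2}.$$

Kac's identity gives $\mathbb EM=\sum_{k\ge1}\rho^k\,\mathbb EW_k^+/k$. Summing under the integral sign produces the integral term of (1.2).

The first inequality in (2.3) follows from $1-f(x)\le x^2/3$ and $\int_0^\infty\log(1+a^2x^2)x^{-2}dx=\pi a$. The second follows from $\log(1+v/t)\le t^{-1}\log(1+v)$ for $v\ge0$. For the limit, substitute $x=\sqrt\varepsilon\,v$ and use dominated convergence. ∎

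For $\theta\ge0$ define

$$w(\theta)=1-\rho+\rho\int_{\theta-1}^\theta H(x)\,dx.$$

This function increases from $1-\rho$ to 1, and (2.1) may be written

$$H(\theta)=\int_\theta^{\theta+1}w(x)\,dx\qquad\text{for }\theta\ge0.\tag{2.4}$$

In particular, $H$ is continuously differentiable on $[0,\infty)$. The right derivative $w'(\theta)=\rho[H(\theta)-H(\theta-1)]$ is continuous except for a downward jump at $\theta=1$. On $[0,\infty)$ put

$$\psi=w'/w,\qquad\phi=H'/H.$$

By (2.4), $\phi(\theta)$ is the average of $\psi$ over $[\theta,\theta+1]$ with weight $w$. The main example in Section 4 rests on the following fact.

**LEMMA 2.2:** The functions $\psi$ and $\phi$ are nonincreasing.

**PROOF:** Define

$$(\mathcal Lf)(\theta)=\rho\int_\theta^{\theta+1}f-\rho\,\mathbf 1_{\{\theta\ge1\}}\int_{\theta-1}^\theta f.$$

Then $w'=\mathcal Lw$, and $w''=\mathcal L(w')$ for $\theta\ne1$. Hence $w\psi'=\mathcal L(w\psi)-\psi\,\mathcal Lw$ for $\theta\neq 1$. Written out, this is

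$$w(\theta)\psi'(\theta)=\rho\int_\theta^{\theta+1}w(x)[\psi(x)-\psi(\theta)]\,dx+\rho\,\mathbf 1_{\{\theta\ge1\}}\int_{\theta-1}^\theta w(x)[\psi(\theta)-\psi(x)]\,dx.\tag{2.5}$$

Let $\Psi(\theta)=\int_0^\theta(\psi')^+$. This function is bounded, because $w\ge1-\rho$ and both $|w''|$ and $(w')^2$ are integrable. Since the only jump of $\psi$ is downward,

$$\psi(x')-\psi(x)\le\Psi(x')-\Psi(x)\qquad\text{for }x<x'.$$

Replacing $\psi$ by $\Psi$ on the right of (2.5) therefore gives a nonnegative upper bound for $w\psi'$. It follows that $w\Psi'\le\mathcal L(w\Psi)-\Psi w'$, that is,

$$(w\Psi)'\le\mathcal L(w\Psi).$$

Integrating over $[0,t]$, where $t\ge1$, we obtain

$$w(t)\Psi(t)\le\rho\int_{t-1}^t\int_\theta^{\theta+1}w(x)\Psi(x)\,dx\,d\theta\le\rho\Psi(\infty).$$

Letting $t\to\infty$ gives $\Psi(\infty)\le\rho\Psi(\infty)$. Thus $\Psi=0$, and $\psi$ is nonincreasing.

Consequently $\psi(\theta+1)\le\phi(\theta)\le\psi(\theta)$. For $\theta\ne1$, differentiation gives

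$$H(\theta)\phi'(\theta)=w(\theta+1)[\psi(\theta+1)-\phi(\theta)]+w(\theta)[\phi(\theta)-\psi(\theta)]\le0.$$

Since $\phi$ is continuous, it too is nonincreasing. ∎

## 3. APPROXIMATION BY PHASED PLANS

We run the optimal allocation on an artificial clock, chosen so that its detection probability at clock time $\theta$ is $H(\theta)$. For real $\theta$, define $s(\theta)$ and $z_j(\theta)$ by

$$S^*(s(\theta))=y(\theta),\qquad z_j(\theta)=q^*(j,s(\theta)).$$

These functions vanish for $\theta<0$ and are continuous and nondecreasing on $[0,\infty)$. The *phased plan* for $R$ is the following randomized plan.

*Draw independent uniform variables $U_1,\dots,U_J$ on $[0,1)$. At each clock time $U_j+k$, $k=0,1,\dots$, raise the effort in cell $j$ to $z_j(U_j+k)$. Perform these increments in clock order, omitting those of size zero.*

Random phases were used for linear search by Beck and Newman [1], and independent offsets for different jobs are used in scheduling [6]. In online bidding, Degryse et al. [3] sample a function at randomly shifted integers and choose that function by a delay equation. The ingredient particular to our problem is the clock $H$.

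**THEOREM 3.1:** In every problem with $J$ cells, the phased plan for $R$ satisfies

$$\mu\le R\mu^*,\qquad N\le J\nu(R)+\tfrac12.$$

**PROOF:** Let $I$ be the cell containing the target and $Z$ the effort in that cell at which it is detected. Thus $\Pr\{I=j,\ Z\le z\}=e_j(z)$. For $x>0$ let $\theta_j(x)=\min\{\theta:z_j(\theta)\ge x\}$, and put $\Theta=\theta_I(Z)$. Then

$$\Pr\{\Theta\le\theta\}=\sum_je_j(z_j(\theta))=H(\theta),$$

so $\Theta$ is distributed as $M$.

Detection occurs at the first clock time $T\ge\Theta$ belonging to cell $I$. Given $(I,Z)$, the variable $V=T-\Theta$ is uniform on $[0,1)$. For $j\ne I$, the last point of $U_j+\mathbb Z$ before $T$ is $T-V_j$, where $V_j$ is uniform and independent of $V$.

We first count clock times up to and including $T$. Given $(I,Z)$, each cell other than $I$ contributes $\Theta+\frac12$ on average. Cell $I$ contributes $\lfloor\Theta+V\rfloor+1$, whose mean is $\Theta+1$. The expected count is therefore

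$$(J-1)(\mathbb EM+\tfrac12)+\mathbb EM+1=J\nu(R)+\tfrac12,\tag{3.1}$$

which bounds $N$.

At detection, cell $j\ne I$ holds effort $z_j(\Theta+V-V_j)$. Hence, with $X$ independent of $(I,Z)$,

$$\mu=\mathbb EZ+\mathbb E\sum_{j\ne I}z_j(\Theta+X).\tag{3.2}$$

We claim that $\mathbb EZ\le\mathbb Ez_I(\Theta+X)$. Fix $j$ and let $a(x,z)=\Pr\{\theta_j(x)\le\theta_j(z)+X\}$. Since $X$ is symmetric and continuous, $a(x,z)+a(z,x)=1$. Since $e_j'$ decreases,

$$
\begin{aligned}
\mathbb E[z_j(\Theta+X);\,I=j]&=\iint_{0<x<z}[a(x,z)e_j'(z)+a(z,x)e_j'(x)]\,dx\,dz\\
&\ge\iint_{0<x<z}e_j'(z)\,dx\,dz=\mathbb E[Z;\,I=j].
\end{aligned}
$$

Summing over $j$ proves the claim. Now (3.2) and (2.1) give

$$\mu\le\mathbb E\,s(\Theta+X)=R\int_{[0,\infty)}y(\theta)\,ds(\theta)=R\left[s(0)S^*(s(0))+\int_{s(0)}^\infty S^*(v)\,dv\right]\le R\mu^*.\qquad∎$$

When $J$ is large, the randomization can be removed at little cost.

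**THEOREM 3.2:** For $R>1$, every problem with $J$ cells has a nonrandomized plan with $\mu\le R\mu^*$ and

$$N\le\frac J{J-1}\,(J+J^{2/3})\,\nu(R)+\frac12+3J^{2/3}\sqrt{\log J}.$$

**PROOF:** Replace cell $j$ by $k_j=\lceil p_jJ^{2/3}\rceil$ cells, each with detection probability $e_j(k_jz)/k_j$. The new problem has $J'\le J+J^{2/3}$ cells, with prior probabilities $p_i'\le J^{-2/3}$. By concavity,

$$\sum_{i=1}^{k_j}\frac{e_j(k_jx_i)}{k_j}\le e_j\Big(\sum_{i=1}^{k_j}x_i\Big),$$

with equality when the $x_i$ are equal. Thus the two problems have the same $\mu^*$. Moreover, a plan for the new problem gives one for the old with no larger $\mu$ or $N$.

In the new problem use the phased plan for $R'=1+(1-1/J)(R-1)$. Every realization $U$ of the phases has mean cost $\mu(U)\ge\mu^*$. By Markov's inequality,

$$\Pr\{\mu(U)>R\mu^*\}\le1-1/J.$$

Let $\widehat N(U)$ be the count in (3.1), averaged over the target only. Changing $U_i$ changes the count by at most 1 if $I\ne i$. If $I=i$, then $T$ stays in $[\Theta,\Theta+1)$, so each cell's contribution changes by at most 1. Hence $\widehat N$ changes by at most $d_i=1+J'p_i'$, and

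$$\sum d_i^2\le3J'+(J')^2J^{-2/3}\le10J^{4/3}.$$

The bounded differences inequality [10] states that $\Pr\{\widehat N\ge\mathbb E\widehat N+t\}\le\exp(-2t^2/\sum d_i^2)$. For $t=3J^{2/3}\sqrt{\log J}$ this is less than $1/J$. Some realization therefore avoids both exceptional events. The stated bound follows from (3.1) and (2.3). ∎

## 4. EXAMPLES

Both examples have identical cells, so their optimal allocations divide effort equally. The first is built from $H$ and gives the lower bound in (1.3). The second covers values of $R$ close to 1.

Fix $R>1$ and put $\delta=R-1$. Define

$$G(\theta)=\int_{-\infty}^\theta H(x)\,dx,\qquad m=\int_0^\infty y(\theta)H(\theta)\,d\theta.$$

Note that $m\le\mathbb EM<\nu(R)$. The function $G$ maps $[0,\infty)$ bijectively onto itself, so we may define $b$ by

$$b(G(\theta))=H(\theta)\qquad\text{for }\theta\ge0.$$

Since $b'(G(\theta))=\phi(\theta)$, Lemma 2.2 shows that $b'$ is continuous, nonnegative, and nonincreasing. However, $b(0)=H(0)>0$. For $k>0$ we therefore take

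$$e_j(z)=\frac{b(z)-H(0)e^{-kz}}J,\qquad j=1,\dots,J.\tag{4.1}$$

This problem satisfies (1.1), and its optimal mean cost is

$$\mu_k^*=J\,[m+H(0)/k].\tag{4.2}$$

We shall bound all plans at once by summing an inequality for single increments. For $\theta\ge0$ let

$$u(\theta)=\int_{\theta-1}^\theta y(x)\,dx=R[1-w(\theta)],\qquad F(\theta)=R\int_0^\theta w(x)\,dx.$$

Then $u$ decreases from 1 to 0, $F$ increases strictly from 0 to $\infty$, and

$$F'(\theta)=\delta+G(\theta)-G(\theta-1),\qquad -u'(\theta)=H(\theta)-H(\theta-1).\tag{4.3}$$

Put $\Pi(\theta)=0$ for $\theta<0$ and

$$\Pi(\theta)=\delta+\int_0^\theta[u(x)H(x)+F(x)H'(x)]\,dx\qquad\text{for }\theta\ge0.$$

**LEMMA 4.1:** If $\theta\ge0$, $\beta\ge0$, and $\alpha<\beta$, then

$$u(\theta)[\delta+G(\beta)-G(\alpha)]+F(\theta)[H(\beta)-H(\alpha)]\ge\Pi(\beta)-\Pi(\alpha).\tag{4.4}$$

Furthermore, with $A=Rm+\delta\nu(R)$,

$$\int_0^\infty uF'\,d\theta=A,\qquad\Pi(\infty)=2A.\tag{4.5}$$

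**PROOF:** The left side of (4.4) minus the right side equals $\delta u(\theta)+\omega_\theta((\alpha,\beta])$. Here $\omega_\theta$ is the signed measure on $[0,\infty)$ with an atom $F(\theta)H(0)-\delta$ at 0 and with density

$$
\begin{aligned}
D(\theta,x)&=[u(\theta)-u(x)]H(x)+[F(\theta)-F(x)]H'(x)\\
&=RH(x)\int_x^\theta w(t)[\phi(x)-\psi(t)]\,dt.
\end{aligned}
$$

The last integral vanishes at $\theta=x$ and at $\theta=x+1$. By Lemma 2.2, the factor $\phi(x)-\psi(t)$ is nondecreasing in $t$. Hence $D(\theta,x)\le0$ for $x\le\theta\le x+1$, and $D(\theta,x)\ge0$ otherwise.

By (2.4) and (2.2), $F(1)H(0)=RH(0)^2=\delta$. The atom is therefore negative for $\theta<1$, zero for $\theta=1$, and positive for $\theta>1$.

Thus $\omega_\theta$ is nonpositive on $(\theta-1,\theta]$ and nonnegative elsewhere. The difference of the two sides of (4.4) is smallest at $(\alpha,\beta)=(\theta-1,\theta)$. By (4.3), its value there is

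$$\lambda(\theta)=u(\theta)F'(\theta)-F(\theta)u'(\theta)-\Pi(\theta)+\Pi(\theta-1).$$

We have $\lambda(0)=0$. The function $\lambda$ is continuous, including at $\theta=1$, because the atom vanishes there. Differentiating with the help of (4.3) gives $\lambda'(\theta)=0$ for $\theta<1$, and $\lambda'(\theta)=-D(\theta,\theta-1)=0$ for $\theta>1$. Hence $\lambda=0$, which proves (4.4).

Next, $\int_0^\infty u=\frac12+\mathbb EM=\nu(R)$, and (2.4) gives $\int_x^{x+1}u=Ry(x)$. By (4.3),

$$\int_0^\infty uF'\,d\theta=\delta\nu(R)+\int_0^\infty H(x)\int_x^{x+1}u(\theta)\,d\theta\,dx=A.$$

Finally, integrate the identity $\lambda=0$ over $[0,\infty)$. Since $u$ decays exponentially and $F$ grows linearly, integration by parts gives

$$\Pi(\infty)=\int_0^\infty(uF'-Fu')\,d\theta=2A.\qquad∎$$

**THEOREM 4.2:** In the problem (4.1), every plan, randomized or not, satisfies

$$(1+\delta/L)\,\mu+\delta N\ \ge\ J\,[Rm+\delta\nu(R)]-L\qquad\text{for all }L>0.\tag{4.6}$$

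**PROOF:** By linearity it suffices to treat nonrandomized plans. Let $\hat n$ be the index of the increment during which detection occurs, and put $t_n=s_n+n\delta$. We first show that every plan satisfies

$$\mathbb E\,t_{\hat n}\ge JA.\tag{4.7}$$

Since $\mathbb E\,t_{\hat n}=\sum_{n\ge1}(t_n-t_{n-1})S(s_{n-1})$, raising the detection probabilities can only lower this expectation. In proving (4.7) we may thus replace $e_j(z)$ by $b(z)/J$ for $z>0$, keeping $e_j(0)=0$.

Suppose the $n$th increment raises the effort in its cell from $G(\alpha_n)$ to $G(\beta_n)$. Take $\alpha_n=-1$ if it is the first increment in that cell. Then

$$t_n-t_{n-1}=\delta+G(\beta_n)-G(\alpha_n),\qquad\Pr\{\hat n=n\}=\frac{H(\beta_n)-H(\alpha_n)}J.$$

Define $\theta_n$ by $F(\theta_n)=t_n/J$. Apply (4.4) to $(\theta_n,\alpha_n,\beta_n)$ and sum over $n$. The right sides telescope within each cell, so

$$J\sum_{n\ge1}u(\theta_n)[F(\theta_n)-F(\theta_{n-1})]+\mathbb E\,t_{\hat n}\ \ge\ J\,\Pi(\infty)=2JA.$$

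Because $u$ decreases, the first term is at most $J\int uF'=JA$. This proves (4.7).

Now return to (4.1) and take any plan. Cut each increment into consecutive pieces of length $L$, the last piece possibly being shorter. The total effort $Y$ at detection is unchanged, and $\mathbb EY=\mu$. At most $Y/L$ additional increments are begun before detection, and the detecting increment ends by effort $Y+L$. Applying (4.7) to the new plan gives

$$JA\le\mu+L+\delta(N+\mu/L),$$

which is (4.6). ∎

The use of Hölder's inequality in the second example follows the theory of fine quantization [13].

**THEOREM 4.3:** For each $0<\gamma<1$ there is a constant $C$ with the following property. For every $J\ge2$ there is a problem with $J$ cells in which every plan, randomized or not, satisfies

$$\frac{\mu-\mu^*}{\mu^*}\ge\frac{(1-\gamma)(J-1)^2}{12(N+CJ)^2}.\tag{4.8}$$

**PROOF:** Let $\sigma:[0,\infty)\to(0,1]$ be the inverse of

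$$g(v)=-\log v-(1-\gamma)(1-v).$$

We have $g'\le-\gamma$ and $g''=v^{-2}$, so $\sigma'<0<\sigma''$. Changing variables gives

$$\int_0^\infty\sigma\,dt=\frac{1+\gamma}2,\qquad\int_0^\infty(\sigma''\sigma^2)^{1/3}dt=\int_0^1(g''v^2)^{1/3}dv=1.$$

Take $e_j=(1-\sigma)/J$. Then (1.1) holds and $\mu^*=J(1+\gamma)/2$.

For finitely many disjoint compact intervals $Q_i\subset(0,\infty)$ and a small $a>0$, let $\kappa_i$ be the minimum of $\sigma''$ within distance $a$ of $Q_i$. Let $\sigma_i$ be the minimum of $\sigma$ on $Q_i$. By Riemann approximation, we can choose the intervals and $a$, independently of $J$, so that

$$\Big(\sum_i(\kappa_i\sigma_i^2)^{1/3}|Q_i|\Big)^3\ge1-\gamma^2.\tag{4.9}$$

Consider a nonrandomized plan, and put $d_j(t)=q(j,Jt)-t$. Since $\sum_jd_j=0$,

$$\mu-\mu^*=\int_0^\infty\sum_j[\sigma(t+d_j)-\sigma(t)-\sigma'(t)d_j]\,dt.\tag{4.10}$$

Each bracket is nonnegative, and for $t\in Q_i$ it is at least $\frac12\kappa_i\min(d_j^2,a^2)$.

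Let $n_i$ be the number of increments which begin while $t$ is interior to $Q_i$. For each cell, divide $Q_i$ into maximal pieces on which that cell is active or idle. The slope of $d_j$ is $J-1$ on active pieces and $-1$ on idle pieces. Over all cells, the active pieces have total length $|Q_i|$ and the idle pieces have total length $(J-1)|Q_i|$. There are at most $n_i+J$ pieces of each kind.

Subdivide the pieces so that $d_j$ varies by at most $2a$ on each. The number of each kind is then at most

$$\bar n_i=n_i+C_iJ,\qquad\text{where }C_i=1+|Q_i|/(2a).$$

On a piece of length $h$ and slope $v$, the integral of $\min(d_j^2,a^2)$ is smallest when $d_j$ vanishes at the midpoint. It is therefore at least $v^2h^3/12$. For each kind of piece, $\sum h^3\ge(\sum h)^3/\bar n_i^2$. Thus (4.10) yields

$$\mu-\mu^*\ge\frac{(J-1)^2+(J-1)^3}{24}\sum_i\frac{\kappa_i|Q_i|^3}{\bar n_i^2}.$$

Since $S(Jt)\ge\sigma(t)$, we also have $N+CJ\ge\sum\sigma_i\bar n_i$, where $C=\sum C_i$. Hölder's inequality and (4.9) now give

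$$\mu-\mu^*\ge\frac{J(J-1)^2(1-\gamma^2)}{24(N+CJ)^2},$$

which is (4.8). The right side is convex in $N$, so Jensen's inequality extends the result to randomized plans. ∎

**THEOREM 4.4:** For the class of problems satisfying (1.1) with $\mu^*<\infty$, statements (1.3), (1.4), and (1.5) hold.

**PROOF:** The upper bound in (1.3) is Theorem 3.1. For the lower bound, apply (4.6) to a randomized plan with $\mu\le R\mu_k^*$, and let $k\to\infty$ in (4.2). This gives

$$\delta\widetilde N_J(R)\ge\delta J\nu(R)-L-\delta RJm/L.$$

Take $L=\sqrt{\delta RJm}$ and use $m<\nu(R)$.

Theorem 4.3 gives

$$\widetilde N_J(1+\varepsilon)\ge(J-1)\sqrt{\frac{1-\gamma}{12\varepsilon}}-CJ.\tag{4.11}$$

Since $\gamma$ is arbitrary, (4.11), (1.3), and (2.3) prove (1.5).

It remains to prove (1.4). Since $\nu\ge\frac12$, Theorem 3.2 bounds both ratios above by $1+o(1)$, uniformly in $R$. For the lower bound, fix $\gamma$ and $\varepsilon_0>0$. If $R-1\ge\varepsilon_0$, then (1.3) gives

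$$\frac{\widetilde N_J(R)}{J\nu(R)}\ge1-2\sqrt{\frac{2(1+1/\varepsilon_0)}J}.$$

If $R-1\le\varepsilon_0$, then (4.11) and (2.3) give

$$\frac{\widetilde N_J(R)}{J\nu(R)}\ge\frac{(1-1/J)\sqrt{1-\gamma}-C\sqrt{12\varepsilon_0}}{1+\sqrt{3\varepsilon_0}}.$$

Let $J\to\infty$, then $\varepsilon_0\to0$, and then $\gamma\to0$. ∎

For fixed $J$, the gap between $J-1$ and $J$ in (1.5) remains open.

## 5. SEARCH WITH SETUP TIMES

Suppose that cost is time and that each increment is preceded by a setup of duration $d>0$. A plan then has mean detection time $\mu+dN$. Let $\mu_d^*$ be the infimum of this quantity over nonrandomized plans.

For $x>0$, let $\Phi_J(x)$ be the supremum of $\mu_d^*/\mu^*$ over problems with $J$ cells and $d=x\mu^*/J$. Thus $x$ is the time needed to set up once in every cell, measured in units of $\mu^*$. Define

$$\Phi(x)=\inf_{R>1}\,[R+x\nu(R)].$$

**THEOREM 5.1:** For every $x>0$,

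$$\Phi_J(x)\le\Phi(x)+\frac x{2J}\quad\text{for }J\ge2,\qquad\text{and}\qquad\lim_{J\to\infty}\Phi_J(x)=\Phi(x).$$

Moreover, $\Phi(x)\le1+(3x/4)^{2/3}+x/2$, and $\Phi(x)-1\sim(3x/4)^{2/3}$ as $x\to0$.

**PROOF:** By Theorem 3.1, some realization of the phased plan for $R$ satisfies

$$\mu+dN\le R\mu^*+d\,[J\nu(R)+\tfrac12].$$

Dividing by $\mu^*$ and minimizing over $R$ gives the upper bound.

For the lower bound, regard $m$ as a function of $R$. It is continuous by dominated convergence, and $H(0)\,\mathbb EM\le m\le\mathbb EM$. By (2.2) and Lemma 2.1, the ratio $(R-1)/m$ tends to 0 as $R\to1$ and to infinity as $R\to\infty$. Choose $R$ so that this ratio equals $x$.

In the problem (4.1) we then have $d=x\mu_k^*/J\ge\delta$. Theorem 4.2 with $L=\sqrt J$ yields

$$\mu_d^*\ge\frac{JA-\sqrt J}{1+\delta/\sqrt J}.$$

Divide by $\mu_k^*$, let $k\to\infty$, and then let $J\to\infty$. We obtain

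$$\liminf_{J\to\infty}\Phi_J(x)\ge A/m=R+x\nu(R)\ge\Phi(x).$$

Finally,

$$\min_{\varepsilon>0}\left[\varepsilon+\frac x{\sqrt{12\varepsilon}}\right]=\left(\frac{3x}4\right)^{2/3}.$$

Together with (2.3), this gives the bound on $\Phi$. That bound shows that only values of $R$ tending to 1 matter as $x\to0$. The asymptotic formula then follows from Lemma 2.1. ∎

These results apply to the search among false targets in Section 4 of [15], with immediate, uninterrupted contact investigation and with broad search planned in advance. The detection and cost functions of that model satisfy (1.1). Provided $\mu^*<\infty$, Theorems 3.1 and 3.2 and the upper bound of Theorem 5.1 hold there as stated. Their constants do not depend on the density of false targets or on the time needed to investigate them.
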